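# Least absolute deviations variational inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares variational inference (LSVI) fits an exponential family to an unnormalised density $\pi$ by repeatedly regressing $\log\pi$ on the sufficient statistics. We ask what this iteration computes when the squares are replaced by absolute values. Its fixed points become the stationary points of the $L^1$ distance to $\pi$, a non-convex objective. We show that, from a warm start, two such regressions return a member of the family with error at most $(1+\varepsilon+O(\Delta_*))\Delta_*$, where $\Delta_*$ is the smallest error over the whole family. No smoothness, log-concavity or moment condition is placed on $\pi$, and there is no step size. The analysis rests on one constant attached to the family, its curvature in $L^1$. We bound it independently of the dimension for Gaussian families and for product families, including Bernoulli products with arbitrarily small probabilities. For a Gaussian family with $m$ parameters, $O(m\varepsilon^{-2}\log(1/\varepsilon))$ evaluations of $\pi$ suffice, however small $\Delta_*$ is. This count is optimal up to a power of $\log(1/\varepsilon)$. The least squares fixed point obeys no such error bound, even for strongly log-concave targets on the line.

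## 1 Introduction

We are given pointwise evaluations of an unnormalised density $\pi=e^f$, and we want to approximate it within an exponential family $\mathcal Q$ of unnormalised densities. We measure the error by

$$\Delta(q):=\frac{\int|q-\pi|}{\int\pi},\qquad \Delta_*:=\inf_{q\in\mathcal Q}\Delta(q).\tag{1}$$

A bound on $\Delta(q)$ controls all posterior probabilities as well as the marginal likelihood. However, $\Delta$ is neither smooth nor convex in the parameters of $q$, and variational inference (VI) usually minimises a Kullback–Leibler (KL) divergence instead.

Building on Salimans and Knowles [2], Le Fay, Chopin and Barthelmé [1] minimise the KL divergence without gradients. Their algorithm, LSVI, draws points from the current approximation and regresses $f$ on the sufficient statistics and an intercept. Their convergence theorem assumes that the objective is relatively smooth and convex, that the iterates stay in a compact set, and that $f$ has bounded fourth moments. Related analyses of natural gradient VI [3, 4] also impose conditions on the target, as do bounds on the total variation error of the KL minimiser [5]. Some condition is unavoidable: the KL minimiser can be almost singular with respect to $\pi$ when $\Delta_*$ is arbitrarily small (Proposition 5.1).

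We replace the least squares regression in LSVI by a least absolute deviations (LAD) regression, and call the result LADVI. Hu et al. [6] showed, for generative flow networks, that the gradient of a regression loss on log-densities is the gradient of an associated $f$-divergence. Total variation is among their examples. Their observation identifies the fixed points of LADVI. Our question is whether the iteration finds a good approximation, and at what cost.

Two other lines of work are close to this question. Over a *linear* space of dimension $m$, an $L^1$ fit within a factor $1+\varepsilon$ of the best takes $\widetilde\Theta(m/\varepsilon^2)$ evaluations [7, 8]. That result applies to the error in $\log\pi$, which does not control (1). In robust density estimation, one receives draws from the target instead of evaluations. For Gaussians, polynomial-time estimators then lose a logarithmic factor in $1/\Delta_*$ and need a number of draws that grows like $\Delta_*^{-2}$ [9]. There is evidence that such a logarithmic loss is inherent [10]. We show that evaluations and a warm start remove both costs. To our knowledge, no approximation ratio of this kind was known for a VI algorithm without regularity assumptions on the target.

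### 1.1 Outline and contributions

Section 2 defines exact LADVI and the $L^1$ curvature of a family. For a family of finite curvature, one regression from a warm start is within a factor 3 of the optimum, and a second is within a factor $1+O(\Delta_*)$. Section 3 proves the corresponding statement for the Monte Carlo algorithm, with a sample size that does not depend on the target. Section 4 gives dimension-free curvature bounds for Gaussian families and shows that such bounds pass to products. This covers the full-covariance, mean-field and Bernoulli families of [1]. Section 5 shows that least squares has no comparable guarantee, that the Gaussian sample size is nearly optimal, and that the curvature hypothesis cannot be dropped. Section 6 lists limitations. Proofs are in the appendix.

## 2 Exact LADVI

Let $\mathcal X$ be a $\sigma$-finite measure space, and write $\|h\|=\int|h|$ and $Z(q)=\int q$. The target is $\pi=e^f$, where $f:\mathcal X\to\mathbb R$ is measurable and $Z(\pi)<\infty$. As in [1], the statistic $s:\mathcal X\to\mathbb R^m$ has first component 1, and

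$$q_\eta=\exp(\eta^\top s),\qquad \mathcal V=\{\eta:Z(q_\eta)<\infty\},\qquad \mathcal Q=\{q_\eta:\eta\in\mathcal V\}.$$

The following assumption is in force throughout.

**Assumption 2.1.** No non-trivial linear combination of the components of $s$ vanishes almost everywhere, and $\mathcal V$ is open and non-empty.

Write $\bar q=q/Z(q)$ and $\mathrm{TV}(\bar q,\bar\pi)=\frac12\|\bar q-\bar\pi\|$. The triangle inequality gives

$$\Big|\frac{Z(q)}{Z(\pi)}-1\Big|\le\Delta(q),\qquad \mathrm{TV}(\bar q,\bar\pi)\le\Delta(q),\qquad \Delta\big(Z(\pi)\bar q\big)=2\,\mathrm{TV}(\bar q,\bar\pi).\tag{2}$$

A target with zeros can be replaced by $\max(\pi,aq_0)$, for any $q_0\in\mathcal Q$ and an arbitrarily small $a>0$. None of our sample sizes depends on $a$.

### 2.1 The exact LADVI scheme

An *exact step* from $q\in\mathcal Q$ is any $q^+=\exp(\beta^\top s)$ with

$$\beta\in\operatorname*{argmin}_{b\in\mathbb R^m}\ \mathbb E_{\bar q}\big[\,|f-b^\top s|-|f|\,\big].\tag{3}$$

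Subtracting $|f|$ makes the expectation finite for every target. Exact LADVI repeats this step without damping. The step depends on $q$ only through $\bar q$, and multiplying $\pi$ by a constant multiplies $q^+$ by the same constant. A priori, $q^+$ need not be integrable.

Let $\mathcal S$ be the span of the components of $s$. The tangent space of $\mathcal Q$ at $q$ is $T_q=\{qp:p\in\mathcal S\}\subset L^1$. For real $r$ and $h$, put

$$G_r(h)=\begin{cases}|h|&\text{if }rh>0,\\-|h|&\text{otherwise.}\end{cases}$$

Then $-G_r(h)$ is the right derivative of $t\mapsto|r-th|$ at zero. To allow for Monte Carlo error, we call $q^+=\exp(\beta^\top s)$ an *$\varepsilon$-step* from $q$ if its residual $r=f-\beta^\top s$ satisfies

$$\int G_r(h)\le\varepsilon\|h\|\qquad\text{for all }h\in T_q.\tag{4}$$

**Proposition 2.2.** Exact steps exist, and they are the $0$-steps. A density $q_\eta\in\mathcal Q$ is an exact step from itself if and only if every one-sided directional derivative of $\eta\mapsto\Delta(q_\eta)$ at $\eta$ is non-negative.

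The second assertion is the correspondence of [6] for the absolute value loss, with ties allowed.

### 2.2 Curvature and the approximation ratio

Distances below are taken in $L^1$.

**Definition 2.3.** The *curvature* $\kappa(\mathcal Q)$ is the smallest $\kappa\in[0,\infty]$ such that, for all $q,q',q''\in\mathcal Q$,

$$\operatorname{dist}(q'-q'',T_q)\le\kappa\,\frac{\max(\|q'-q\|,\|q''-q\|)}{Z(q)}\,\|q'-q''\|.\tag{5}$$

Thus chords near $q$ are almost parallel to $T_q$. This is a parametrisation-free form of the tangential cone condition used for nonlinear inverse problems [11]. It does not involve the target.

**Theorem 2.4 (Approximation ratio of one step).** Let $\kappa\ge\max(1,\kappa(\mathcal Q))$ be finite, let $0\le\varepsilon\le1/4$, and let $q\in\mathcal Q$ satisfy $\Delta(q)\le1/(25\kappa)$. Then every $\varepsilon$-step $q^+$ from $q$ belongs to $\mathcal Q$, and

$$\Delta(q^+)\le\frac{1+\theta}{1-\theta}\,\Delta_*,\qquad\theta=\varepsilon+6\kappa\Delta(q)<\tfrac12.$$

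The starting error affects only the ratio, so the iteration needs no burn-in.

**Corollary 2.5.** Let $\kappa$ and $\varepsilon$ be as above, and suppose $\mathrm{TV}(\bar q_0,\bar\pi)\le1/(150\kappa)$. If each $q_{t+1}$ is an $\varepsilon$-step from $q_t$, then all iterates belong to $\mathcal Q$, and

$$\Delta(q_1)\le3\Delta_*,\qquad\Delta(q_t)\le(1+4\varepsilon+72\kappa\Delta_*)\,\Delta_*\quad(t\ge2).$$

**Remark 2.6.** The main difficulty is that (3) is a regression on the logarithmic scale, so $q^+$ might put a large mass where $q$ has almost none. We rule this out using the tempered targets $q^{1-\tau}\pi^\tau$, which in [1] describe a damped step. Here they appear only in the proof.

The next result shows that the angle between chords and tangent spaces is the right quantity to control.

**Proposition 2.7 (Converse).** Suppose $\mathcal X$ has no atoms. Take $q,q',q''\in\mathcal Q$ with $q'\ne q''$, and put $\theta=\operatorname{dist}(q'-q'',T_q)/\|q'-q''\|$. There is a target for which $q''$ is an exact step from $q$ and
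$$(1-\theta)\,\Delta(q'')=(1+\theta)\,\Delta(q').$$

In a Gaussian family, take $q''=q$ and $q'=q\,e^{tx_1^2}$. Since $x_1^4\notin\mathcal S$, the ratio $\theta$ is of order $t$ as $t\downarrow0$, while $\Delta_*=O(t)$. The term of order $\Delta_*^2$ in Corollary 2.5 is therefore attained at fixed points.

## 3 Practical algorithm and its analysis

### 3.1 Generic LADVI

We estimate (3) with draws from a positive probability density $\nu_q$, called the *design*. The choice $\nu_q=\bar q$ gives an unweighted regression. Each iteration is a linear programme.

> **Algorithm 1** (Generic LADVI)
>
> **Require:** $q_0\in\mathcal Q$, $N\ge1$.
>
> For $t=0,1,\dots$:
> 1. Draw $X_1,\dots,X_N$ independently from $\nu_{q_t}$.
> 2. Set $w_i=\bar q_t(X_i)/\nu_{q_t}(X_i)$.
> 3. Choose any minimiser $\beta$ of $\sum_i w_i\,|f(X_i)-\beta^\top s(X_i)|$.
> 4. Set $q_{t+1}=\exp(\beta^\top s)$.

**Assumption 3.1.** There is $B\ge1$ such that, for all $q\in\mathcal Q$ and all $h\in T_q$ with $\|h\|=1$,
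$$\int|h|\exp\Big(\frac{|h|}{B\nu_q}\Big)\le e.$$

This assumption does not involve the target either.

**Theorem 3.2 (Two regressions suffice).** Let $\kappa\ge\max(1,\kappa(\mathcal Q))$ be finite, and let Assumption 3.1 hold. Take $0<\varepsilon\le1/4$, $0<\delta<1$ and

$$N\ge C\,B\,\varepsilon^{-2}\big\{m\log(B/\varepsilon)+\log(1/\delta)\big\},\tag{6}$$

where $C$ is a universal constant. For every target and every $q_0\in\mathcal Q$ with $\mathrm{TV}(\bar q_0,\bar\pi)\le1/(150\kappa)$, the following holds with probability at least $1-2\delta$. The iterates $q_1,q_2$ of Algorithm 1 belong to $\mathcal Q$, and

$$\Delta(q_1)\le3\Delta_*,\qquad\Delta(q_2)\le(1+4\varepsilon+72\kappa\Delta_*)\,\Delta_*.$$

**Remark 3.3.** The Monte Carlo error multiplies $\Delta_*$, so the sample size does not grow as the target approaches the family. By (2), $Z(q_2)$ estimates $Z(\pi)$ with relative error at most $\Delta(q_2)$, and
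$$\mathrm{TV}(\bar q_2,\bar\pi)\le2(1+4\varepsilon+72\kappa\Delta_*)\inf_{q\in\mathcal Q}\mathrm{TV}(\bar q,\bar\pi).$$

### 3.2 The choice of the design

By a *Gaussian family* on $\mathbb R^d$ we mean either the full-covariance family, with $m=(d+1)(d+2)/2$, or the mean-field family, with $m=2d+1$.

**Proposition 3.4.** Assumption 3.1 holds in the following cases.

1. For any family, some design has $B=m$.
2. For a Gaussian family, $\nu_q=\bar q$ has $B=80$.
3. For Bernoulli products $\bar q=\prod_j\bar q_j$ on $\{0,1\}^d$, the design
$$\nu_q(x)=\frac{\bar q(x)}{2d+1}\Big(1+\sum_{j=1}^d\frac1{\bar q_j(x_j)}\Big)$$
has $B=2d+1$.

To sample the last design, draw from $\bar q$. Then, with probability $2d/(2d+1)$, replace a uniformly chosen coordinate by a fair coin. In variable selection, this lets the regression see variables whose current inclusion probability is tiny.

## 4 Gaussian and product families

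**Gaussian families.** Here the curvature bound follows from the equivalence of moments of quadratic polynomials.

**Theorem 4.1.** Every Gaussian family has $\kappa(\mathcal Q)\le320$.

For these families, one further regression allows a much poorer start.

**Proposition 4.2.** There is a universal $c>0$ with the following property. Let $\mathcal Q$ be a Gaussian family, let $0<D<1$, and let $q_0,q_*\in\mathcal Q$ satisfy
$$\Delta(q_*)\le D,\qquad1+\mathrm{KL}(\bar q_0\mid\bar q_*)\le c\log(1/D).$$
Then every $\frac14$-step from $q_0$ belongs to $\mathcal Q$ and meets the starting condition of Theorem 3.2 with $\kappa=320$.

For example, suppose a Bernstein–von Mises theorem provides $q_*$ with $\Delta(q_*)\to0$. Then three regressions suffice from any start at bounded KL divergence from $\bar q_*$. The dimension may grow, and the likelihood may be discontinuous.

**Product families.** Let $\mathcal Q_1,\dots,\mathcal Q_d$ satisfy Assumption 2.1. Their product consists of the functions $\prod_jq_j(x_j)$ with $q_j\in\mathcal Q_j$, and it satisfies Assumption 2.1 too. Moments of functions in $\mathcal S$ are no longer uniformly equivalent: this already fails for one Bernoulli variable whose probability tends to zero. The curvature nevertheless remains bounded.

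**Theorem 4.3 (Curvature of products).** For every $d$,
$$\kappa(\mathcal Q_1\otimes\dots\otimes\mathcal Q_d)\le98+192\max_j\kappa(\mathcal Q_j).$$
In particular, products of Bernoulli or categorical distributions have curvature at most $98$.

Kontorovich [12] and Avital et al. [13] give dimension-free estimates of the total variation distance between two products. The latter paper determines it up to a constant factor by linearising the product. An approximation ratio close to 1 requires more: a remainder that is small *relative to the chord*, in $L^1$ and at an arbitrary nearby base point. We obtain this with the random colouring device of decoupling theory [14].

The table summarises Theorem 3.2 for a fixed failure probability.

| Family | Curvature bound | Design | Evaluations of $\pi$ |
|---|---|---|---|
| Full-covariance Gaussian | 320 | $\bar q$ | $O(d^2\varepsilon^{-2}\log(1/\varepsilon))$ |
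| Mean-field Gaussian | 320 | $\bar q$ | $O(d\,\varepsilon^{-2}\log(1/\varepsilon))$ |
| Bernoulli product | 98 | Proposition 3.4(3) | $O(d^2\varepsilon^{-2}\log(d/\varepsilon))$ |

## 5 Lower bounds

### 5.1 Least squares

The change of loss is necessary for an approximation ratio, even for targets on which KL minimisation is well posed.

**Proposition 5.1.** For every $D>0$ there is a strongly log-concave $C^2$ target on $\mathbb R$ such that $\Delta_*\le D$ for the Gaussian family, while every fixed point $q$ of exact LSVI has $\mathrm{TV}(\bar q,\bar\pi)\ge1-D$.

### 5.2 The number of evaluations

Let $\gamma$ be the standard Gaussian density.

**Theorem 5.2.** There are universal $c,\varepsilon_0>0$ such that the following holds for every Gaussian family, every $0<\varepsilon\le\varepsilon_0$ and every $D>0$. Suppose a randomised algorithm evaluates $f$ at no more than $n$ adaptively chosen points. Suppose that, for every target with $\Delta(\gamma)\le D$, it returns $\hat q\in\mathcal Q$ satisfying $\Delta(\hat q)\le(1+\varepsilon)\Delta_*$ with probability at least $0.9$. Then
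$$n\ge\frac{c\,m}{\varepsilon^2\log^6(1/\varepsilon)}.$$

When $D$ is a small multiple of $\varepsilon$, Theorem 3.2 matches this bound up to a power of $\log(1/\varepsilon)$. As in the lower bounds for linear LAD regression [7, 8], the proof hides the best fit in slightly biased random signs.

### 5.3 Tree-structured families

Tree-structured families are suggested in [1] as a replacement for products. No algorithm extends Theorem 3.2 to them.

**Proposition 5.3.** Let $d\ge2$, and let $\mathcal Q$ consist of the functions $\exp\sum_{j<d}g_j(x_j,x_{j+1})$ on $\{0,1,2\}^d$. Fix $D>0$ and $A\ge1$. Suppose an algorithm, given any target and any $q_0$ with $\Delta(q_0)\le D$, returns $\hat q$ with $\Delta(\hat q)\le A\Delta_*$ with probability at least $1/2$. Then it needs at least $2^{d-1}-1$ evaluations in the worst case.

## 6 Limitations

The guarantees concern targets that the family can approximate well, and they require an informative start. The constants are dimension-free but conservative, and we report no numerical experiments. The ratio tends to 1 for the unnormalised error (1); for the normalised total variation distance we prove only a ratio tending to 2. For Bernoulli products we do not know whether the quadratic dependence on $d$ is necessary. Finally, the analysis assumes exact evaluations of $f$.

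## References

[1] Y. Le Fay, N. Chopin and S. Barthelmé. Least squares variational inference. *NeurIPS*, 2025. arXiv:2502.18475.

[2] T. Salimans and D. A. Knowles. Fixed-form variational posterior approximation through stochastic linear regression. *Bayesian Analysis* 8, 2013.

[3] K. Wu and J. R. Gardner. Understanding stochastic natural gradient variational inference. *ICML*, 2024.

[4] T. Guilmeau, H. Hendrikx and F. Forbes. Convergence of projected stochastic natural gradient variational inference for various step size and sample or batch size schedules. arXiv:2604.00683, 2026.

[5] A. Katsevich and P. Rigollet. On the approximation accuracy of Gaussian variational inference. *Annals of Statistics* 52, 2024.

[6] R. Hu, Y. Zhang, Z. Li and L. Huang. Beyond squared error: exploring loss design for enhanced training of generative flow networks. arXiv:2410.02596, 2024.

[7] X. Chen and M. Dereziński. Query complexity of least absolute deviation regression via robust uniform convergence. *COLT*, 2021.

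[8] A. Parulekar, A. Parulekar and E. Price. L1 regression with Lewis weights subsampling. *APPROX/RANDOM*, 2021.

[9] I. Diakonikolas, G. Kamath, D. Kane, J. Li, A. Moitra and A. Stewart. Robust estimators in high dimensions without the computational intractability. *FOCS*, 2016.

[10] I. Diakonikolas, D. Kane and A. Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*, 2017.

[11] M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. *Numerische Mathematik* 72, 1995.

[12] A. Kontorovich. On the tensorization of the variational distance. arXiv:2409.10368, 2024.

[13] A. Avital, A. Kontorovich, R. Vershynin and G. Zou. Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049, 2026.

[14] V. de la Peña and E. Giné. *Decoupling*. Springer, 1999.

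[15] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[16] L. Devroye, L. Györfi and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[17] A. Carbery and J. Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. *Mathematical Research Letters* 8, 2001.

[18] A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

[19] S. Szarek. On the best constants in the Khinchin inequality. *Studia Mathematica* 58, 1976.

[20] K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

## Appendix A: Notations

The norm $\|\cdot\|$ refers to the base measure. When a probability density has been fixed, $\mathbb E$ and $\|\cdot\|_k$ denote its expectation and its $L^k$ norm.

Put $c_n=n^{n+1}/n!$. Since $c_1=1$ and $c_{n+1}/c_n=(1+1/n)^{n+1}\le4$, we have $c_n\le4^{n-1}$.

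Under any Gaussian law, a polynomial $p$ of degree at most two satisfies

$$\|p\|_k\le(k-1)\|p\|_2\quad(k\ge2),\qquad\|p\|_2\le8\|p\|_1.\tag{7}$$

The first inequality is hypercontractivity [15, Chapter 5]. The second follows from $\|p\|_2^4\le\|p\|_1\|p\|_3^3\le8\|p\|_1\|p\|_2^3$.

We use three properties of $G_r(h)$. It is $1$-Lipschitz in $h$, it is positively homogeneous in $h$, and it depends on $r$ only through its sign.

## Appendix B: Proofs

### B.1 Steps and fixed points

*Proof of Proposition 2.2.* Because $\mathcal V$ is open, $s$ is integrable under $\bar q$. The objective in (3) is therefore finite and convex. By dominated convergence, its slope at infinity in a direction $u\ne0$ is $\mathbb E_{\bar q}|u^\top s|>0$, so it has a minimiser. Its derivative at $\beta$ in the direction $u$ is $-\mathbb E_{\bar q}G_r(u^\top s)$, with $r=f-\beta^\top s$. Hence its minimisers are exactly the $0$-steps.

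Openness of $\mathcal V$ also gives $(q_{\eta+tu}-q_\eta)/t\to q_\eta u^\top s$ in $L^1$. The derivative of $\|q_\eta-\pi\|$ in the direction $u$ is thus $-\int G_{\pi-q_\eta}(q_\eta u^\top s)$. The functions $\pi-q_\eta$ and $f-\eta^\top s$ have the same sign, which proves the second assertion. ∎

### B.2 The approximation ratio

**Lemma B.1.** If $q^+\in\mathcal Q$ is an $\varepsilon$-step from $q$ for the target $\pi$, then for all $q'\in\mathcal Q$,
$$\|q^+-\pi\|-\|q'-\pi\|\le\varepsilon\|q'-q^+\|+(1+\varepsilon)\operatorname{dist}(q'-q^+,T_q).$$

*Proof.* Let $g=q'-q^+$ and $r=\log(\pi/q^+)$. Since $r$ has the sign of $\pi-q^+$, convexity of the absolute value gives $|\pi-q'|\ge|\pi-q^+|-G_r(g)$ pointwise. For any $h\in T_q$, (4) gives
$$\int G_r(g)\le\int G_r(h)+\|g-h\|\le\varepsilon\|h\|+\|g-h\|\le\varepsilon\|g\|+(1+\varepsilon)\|g-h\|.$$
Minimise over $h$. ∎

*Proof of Theorem 2.4.* Rescale so that $Z(\pi)=1$. Take $D=\Delta(q)$ if this is positive, and $D=1/(25\kappa)$ otherwise. In the second case $\Delta_*=0$, so any finite ratio proves the claim. We have $Z(q)\ge24/25$, and hence $(1+\varepsilon)/Z(q)\le4/3$.

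*The step stays near $q$.* For $\tau\in[0,1]$, define
$$q_\tau=q^{1-\tau}(q^+)^\tau,\qquad\pi_\tau=q^{1-\tau}\pi^\tau.$$
Pointwise, $\pi_\tau$ lies between $q$ and $\pi$, so $\|\pi_\tau-q\|\le D$. Also $\log(\pi_\tau/q_\tau)=\tau\log(\pi/q^+)$. For $\tau>0$ the sign of the residual is unchanged, so $q_\tau$ is an $\varepsilon$-step from $q$ for the target $\pi_\tau$.

Let $I=\{\tau\in[0,1]:q_\tau\in\mathcal Q\}$. Since $\mathcal V$ is convex and open, $I$ is an interval that contains $0$ and is relatively open in $[0,1]$. By dominated convergence, $y(\tau)=\|q_\tau-q\|$ is continuous on $I$. For positive $\tau\in I$, apply Lemma B.1 to the target $\pi_\tau$ with $q'=q$, and use (5):
$$y(\tau)\le\|q_\tau-\pi_\tau\|+D\le2D+\tfrac14y(\tau)+\tfrac43\kappa\,y(\tau)^2.$$
If $y(\tau)=4D$, the right-hand side is at most $3D+\frac{64}{75}D<4D$, a contradiction. As $y(0)=0$, it follows that $y<4D$ on $I$. Fatou's lemma now gives $\sup I\in I$, and relative openness gives $I=[0,1]$. Thus $q^+\in\mathcal Q$ and $\|q^+-q\|<4D$.

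*Comparison.* Let $q'\in\mathcal Q$ satisfy $\Delta(q')\le D$. Then $\|q'-q\|\le2D$. Lemma B.1 and (5) give
$$\Delta(q^+)-\Delta(q')\le\big(\varepsilon+\tfrac{16}3\kappa D\big)\|q'-q^+\|\le(\varepsilon+6\kappa D)\{\Delta(q^+)+\Delta(q')\}.$$
Rearrange and take the infimum over these $q'$. They include $q$, so the infimum of $\Delta(q')$ is $\Delta_*$. ∎

*Proof of Corollary 2.5.* Steps do not depend on the scale of $q_0$, so by (2) we may assume $\Delta(q_0)\le1/(75\kappa)$. Then $3\Delta_*\le1/(25\kappa)$. For $\theta\le1/2$ we have $(1+\theta)/(1-\theta)\le1+4\theta\le3$. Theorem 2.4 and induction give $\Delta(q_t)\le3\Delta_*$ for all $t\ge1$. Every step after the first therefore has $\theta\le\varepsilon+18\kappa\Delta_*$. ∎

*Proof of Proposition 2.7.* Let $g=q'-q''$. By the Hahn–Banach theorem, there is a measurable $\sigma$ with $|\sigma|\le1$, $\int\sigma h=0$ for all $h\in T_q$, and $\int\sigma g=\theta\|g\|$. These are finitely many integral constraints on an atomless space. By Lyapunov's convexity theorem, we may take $\sigma$ with values in $\{-1,1\}$.

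Set $\pi=q'$ where $\sigma g>0$, and $\pi=q''$ elsewhere. Wherever $r=\log(\pi/q'')$ is non-zero, its sign is $\sigma$. Hence $G_r(h)\le\sigma h$ pointwise, and $q''$ is a $0$-step from $q$. Finally,
$$\|q''-\pi\|=\int(\sigma g)_+=\tfrac{1+\theta}2\|g\|,\qquad\|q'-\pi\|=\int(\sigma g)_-=\tfrac{1-\theta}2\|g\|.\qquad∎$$

### B.3 Analysis of the stochastic algorithm

**Lemma B.2.** Under Assumption 3.1 and (6), fix any target and any $q\in\mathcal Q$. With probability at least $1-\delta$, every minimiser in an iteration of Algorithm 1 started from $q$ gives an $\varepsilon$-step from $q$.

*Proof.* Let $P$ be expectation under $\nu_q$, and let $P_N$ be the empirical mean. Equip the $m$-dimensional space $\mathcal G=\{h/\nu_q:h\in T_q\}$ with the norm $P|g|$. If $r$ is the residual of an empirical minimiser, first-order optimality gives $P_NG_r(g)\le0$ for all $g\in\mathcal G$. We must show that $PG_r(g)\le\varepsilon$ whenever $P|g|=1$.

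Fix such a $g$, and let
$$W_g=\sup_{u\in\operatorname{span}(f,\mathcal S)}(P-P_N)G_u(g).$$
The class is jointly measurable in a finite-dimensional parameter, so $W_g$ is measurable after completion. We have $G_u(g)=|g|(2\cdot\mathbf 1\{gu>0\}-1)$. The sets $\{gu>0\}$ are the positivity sets of a vector space of dimension at most $k=m+1$. On $2N$ points they induce at most $(2eN/k)^k$ patterns [16, Chapter 13].

Introduce an independent copy $(X_i')$ of the sample and independent fair signs $\sigma_i$. For $\lambda>0$, Jensen's inequality and symmetry give
$$\mathbb E\,e^{\lambda NW_g}\le\mathbb E\sup_u\exp\Big(\lambda\sum_i\sigma_i\{G_u(g)(X_i')-G_u(g)(X_i)\}\Big).$$
Bound the supremum by a sum over patterns and integrate the signs. Since $\cosh(|a|+|b|)\le\frac12(\cosh2a+\cosh2b)$, we obtain
$$\mathbb E\,e^{\lambda NW_g}\le(2eN/k)^k\,\{P\cosh(2\lambda g)\}^N.$$

Take $\lambda=\varepsilon/(16B)$. Use $\cosh x\le1+\frac12x^2e^{|x|}$ and $|g|\le(2B/e)e^{|g|/(2B)}$. Assumption 3.1 then yields
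$$P\cosh(2\lambda g)\le1+2\lambda^2P\big[g^2e^{|g|/(2B)}\big]\le1+4B\lambda^2.$$
By Markov's inequality, $\Pr(W_g>\varepsilon/2)\le(2eN/k)^ke^{-N\varepsilon^2/(64B)}$.

Choose an $(\varepsilon/8)$-net of the unit sphere of $\mathcal G$ with at most $(17/\varepsilon)^m$ points. We have
$$k\log(2eN/k)\le\frac{N\varepsilon^2}{128B}+k\log\frac{256eB}{\varepsilon^2}.$$
A union bound and (6) therefore show that, with probability at least $1-\delta$, $W_g\le\varepsilon/2$ at every point of the net.

Work on this event. Taking $u=0$ gives $P_N|g|\le1+\varepsilon/2$ on the net. The finite number $\Lambda=\sup_{P|g|=1}P_N|g|$ thus satisfies $\Lambda\le1+\varepsilon/2+\Lambda\varepsilon/8$, so $\Lambda\le2$. For a unit vector $g$ with nearest net point $g_0$,
$$PG_r(g)\le PG_r(g_0)+\tfrac\varepsilon8\le P_NG_r(g_0)+\tfrac{5\varepsilon}8\le P_NG_r(g)+\tfrac{7\varepsilon}8\le\varepsilon.\qquad∎$$

*Proof of Theorem 3.2.* Apply Lemma B.2 to the first iteration. On the resulting event, $q_1\in\mathcal Q$ by Theorem 2.4, after rescaling $q_0$ as in the proof of Corollary 2.5. Apply the lemma to the second iteration, conditionally on $q_1$. Corollary 2.5 concludes. ∎

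*Proof of Proposition 3.4.* Assumption 3.1 holds whenever $|h|\le B\nu_q\|h\|$ pointwise for all $h\in T_q$. We check this in cases 1 and 3.

1. By Auerbach's lemma, $T_q$ has a basis $h_1,\dots,h_m$ of unit vectors whose coordinate functionals have norm 1. Then $|h|\le\|h\|\sum_j|h_j|$. Take $\nu_q=m^{-1}\sum_j|h_j|$, which is positive because $q\in T_q$.

2. Let $p\in\mathcal S$ have $\|p\|_1=1$ under $\bar q$. By (7),
$$\mathbb E\big[|p|e^{|p|/80}\big]\le1+\sum_{n\ge1}\frac{(8n)^{n+1}}{80^n\,n!}=1+8\sum_{n\ge1}c_n10^{-n}\le\tfrac73<e.$$

3. Write $p=p_0+\sum_jp_j(x_j)$, where $p_0=\mathbb Ep$ and $p_j=\mathbb E[p\mid x_j]-p_0$ under $\bar q$. Then $|p_0|\le\|p\|_1$. Each $p_j$ is centred, so for $a\in\{0,1\}$ we have $\bar q_j(a)|p_j(a)|=\frac12\|p_j\|_1\le\|p\|_1$. Therefore $\bar q|p|\le(2d+1)\nu_q\|p\|_1$. ∎

### B.4 Gaussian families

*Proof of Theorem 4.1.* By homogeneity, assume $Z(q)=1$, and take expectations under $q$. For $a,b\in\mathcal S$, put $\rho=\max(\|a\|_2,\|b\|_2)$. Factorising $a^k-b^k$ and using Hölder's inequality and (7) gives, for $k\ge2$,
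$$\|a^k-b^k\|_1\le k(k-1)^k\rho^{k-1}\|a-b\|_2.$$
If $\rho\le1/20$, summing the exponential series yields

$$\|e^a-e^b-(a-b)\|_1\le\|a-b\|_2\sum_{n\ge1}c_n\rho^n\le\tfrac54\rho\,\|a-b\|_2\le\tfrac1{16}\|a-b\|_2.\tag{8}$$

Together with (7), this gives, still for $\rho\le1/20$,

$$\tfrac1{16}\|a-b\|_2\le\|e^a-e^b\|_1\le\tfrac{17}{16}\|a-b\|_2.\tag{9}$$

Now let $q'=qe^a$, $q''=qe^b$ and $y=\max(\|q'-q\|,\|q''-q\|)$. If $y\ge1/320$, then (5) holds with $\kappa=320$ because $0\in T_q$.

Suppose $y<1/320$. If $\|a\|_2\ge1/20$, choose $t\in(0,1]$ with $\|ta\|_2=1/20$. Since $|e^a-1|\ge|e^{ta}-1|$ pointwise, (9) gives $y\ge1/320$, a contradiction. The same applies to $b$. Hence $\rho<1/20$, and (9) gives $\rho\le16y$. By (8) and (9),
$$\operatorname{dist}(q'-q'',T_q)\le\tfrac54\cdot16y\cdot16\|q'-q''\|=320\,y\,\|q'-q''\|.\qquad∎$$

*Proof of Proposition 4.2.* Rescale so that $Z(\pi)=1$. The hypothesis implies $D\le e^{-1/c}$, so $D$ is as small as we need once $c$ is small. Write $K=\mathrm{KL}(\bar q_0\mid\bar q_*)$, $r_*=\log(\pi/q_*)$ and $A=\{|r_*|>\sqrt D\}$.

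On $A$ we have $|e^{r_*}-1|\ge\sqrt D/2$. Since $Z(q_*)\ge1/2$, it follows that $\bar q_*(A)\le4\sqrt D\le D^{1/4}$. The data processing inequality gives
$$\bar q_0(A)\le\frac{K+\log2}{\frac14\log(1/D)}\le4c\le2^{-12}.$$

Let $q_1$ be a $\frac14$-step from $q_0$, and put $p=\log(q_*/q_1)\in\mathcal S$. The residual of $q_1$ is $r=r_*+p$. If $rp\le0$, then $|p|\le|r_*|$. Therefore
$$G_r(p)\ge|p|-2\sqrt D-2|p|\mathbf 1_A.$$
By Cauchy–Schwarz and (7), $2\,\mathbb E_{\bar q_0}[|p|\mathbf 1_A]\le\frac14\mathbb E_{\bar q_0}|p|$. Taking $h=\bar q_0p$ in (4) gives $\mathbb E_{\bar q_0}|p|\le4\sqrt D$.

We transfer this bound to $\bar q_*$. Let $v=(\mathbb E_{\bar q_*}p^2)^{1/2}$, and assume $v>0$, since otherwise $q_1=q_*$. We use two standard facts:

- The Carbery–Wright inequality [17] gives $\bar q_*(|p|\le tv)\le C_1\sqrt t$ for all $t>0$, with $C_1$ universal.
- The Bretagnolle–Huber inequality [18, Lemma 2.6] gives $\int\min(\bar q_0,\bar q_*)\ge e^{-K}/2$.

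With $\sqrt t=e^{-K}/(4C_1)$, they imply $\bar q_0(|p|>tv)\ge e^{-K}/4$. By Markov's inequality,
$$v\le256\,C_1^2e^{3K}\sqrt D\le256\,C_1^2D^{1/4}.$$
For small $c$ we have $v\le1/20$. Then (9), under $\bar q_*$, shows that $q_1=q_*e^{-p}$ is integrable and that $\Delta(q_1)\le D+3v$. For small enough $c$ this is at most $1/(150\cdot320)$, and (2) concludes. ∎

### B.5 Product families

Fix a product probability measure. Let $u=(u_j)$ and $v=(v_j)$, where $u_j$ and $v_j$ are centred integrable functions of $x_j$. Put
$$M_u=\prod_j(1+u_j),\qquad S_u=\sum_ju_j,\qquad S_u^A=\sum_{j\in A}u_j.$$
Since $S_u^A=\mathbb E[S_u\mid x_A]$, we have $\|S_u^A\|_1\le\|S_u\|_1$.

**Lemma B.3 (Linearisation of products in $L^1$).** Let $\rho=\max(\|S_u\|_1,\|S_v\|_1)$ and $y=\max(\|M_u-1\|_1,\|M_v-1\|_1)$. If $y<1/24$, then
$$\rho\le2y,\qquad\|S_{u-v}\|_1\le2\|M_u-M_v\|_1,\qquad\|M_u-M_v-S_{u-v}\|_1\le6\rho\,\|S_{u-v}\|_1.$$

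*Proof.* Expand $M_u=\sum_{k\ge0}e_k(u)$ in elementary symmetric polynomials. Fix $k\ge2$. Give each index one of $k$ colours, independently and uniformly, and let $A_1,\dots,A_k$ be the colour classes. An ordered $k$-tuple of distinct indices receives the colours $1,\dots,k$ with probability $k^{-k}$. Thus
$$e_k(u)=\frac{k^k}{k!}\,\mathbb E_{\rm colours}\prod_{l=1}^kS_u^{A_l}.$$
For a fixed colouring,
$$\prod_lS_u^{A_l}-\prod_lS_v^{A_l}=\sum_{l=1}^k\Big(\prod_{i<l}S_v^{A_i}\Big)\,S_{u-v}^{A_l}\,\Big(\prod_{i>l}S_u^{A_i}\Big).$$
The factors in each summand are independent, so their $L^1$ norms multiply. It follows that
$$\|e_k(u)-e_k(v)\|_1\le c_k\,\rho^{k-1}\|S_{u-v}\|_1.$$
If $\rho\le1/12$, then $\sum_{k\ge2}c_k\rho^{k-1}\le4\rho/(1-4\rho)\le6\rho\le1/2$. This gives the third inequality of the lemma, and hence the second. The second, applied to the pairs $(u,0)$ and $(v,0)$, gives the first.

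It remains to show that $y<1/24$ implies $\rho\le1/12$. For $t\in[0,1]$, let $A$ be a random set containing each index independently with probability $t$. Then $M_{tu}$ is the average over $A$ of $\mathbb E[M_u\mid x_A]$, so $\|M_{tu}-1\|_1\le\|M_u-1\|_1$. If $\|S_u\|_1>1/12$, choose $t$ with $\|S_{tu}\|_1=1/12$. The previous paragraph, applied to $(tu,0)$, gives $\|M_u-1\|_1\ge1/24$, a contradiction. The same argument applies to $v$. ∎

*Proof of Theorem 4.3.* Let $\kappa_0=\max_j\kappa(\mathcal Q_j)$, which we may assume finite. By homogeneity, take $q=\prod_jq_j$ with each $q_j$ normalised.

*Normalised densities.* Suppose $Z(q')=Z(q'')=1$. Write $q'=qM_u$ and $q''=qM_v$, where $u_j=q_j'/q_j-1$ and $v_j=q_j''/q_j-1$, all factors being normalised. We claim that (5) holds with the constant $K=24+48\kappa_0$. With $y$ as in Lemma B.3, this is immediate for $y\ge1/24$, so assume $y<1/24$.

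For independent centred variables $w_j$ and independent fair signs $\sigma_j$,
$$\Big(\sum_j\|w_j\|_1^2\Big)^{1/2}\le\mathbb E\Big(\sum_jw_j^2\Big)^{1/2}\le\sqrt2\,\mathbb E\Big|\sum_j\sigma_jw_j\Big|\le2\sqrt2\,\|S_w\|_1.$$
The first step is Jensen's inequality, and the second is Khinchin's inequality with the constant of [19]. The third separates the indices with $\sigma_j=1$ from the others.

Apply (5) in each factor, then Cauchy–Schwarz and the last display:
$$\operatorname{dist}(qS_{u-v},T_q)\le\kappa_0\sum_j\max(\|u_j\|_1,\|v_j\|_1)\,\|u_j-v_j\|_1\le8\sqrt2\,\kappa_0\,\rho\,\|S_{u-v}\|_1.$$
By Lemma B.3,
$$\operatorname{dist}(q'-q'',T_q)\le(6+12\kappa_0)\,\rho\,\|S_{u-v}\|_1\le K\,y\,\|q'-q''\|.$$

*General masses.* Put $z'=Z(q')$, $z''=Z(q'')$ and $y=\max(\|q'-q\|,\|q''-q\|)$. The triangle inequality gives
$$|z'-z''|\le\|q'-q''\|,\qquad z'\|\bar q'-\bar q''\|\le2\|q'-q''\|,\qquad\max(\|\bar q'-q\|,\|\bar q''-q\|)\le2y.$$
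Decompose
$$q'-q''=z'(\bar q'-\bar q'')+(z'-z'')(\bar q''-q)+(z'-z'')q.$$
The first term is within $4Ky\|q'-q''\|$ of $T_q$. The second has norm at most $2y\|q'-q''\|$, and the third lies in $T_q$. Hence the curvature is at most $4K+2=98+192\kappa_0$.

For a Bernoulli or categorical factor, the tangent space contains every function, so $\kappa_0=0$. ∎

### B.6 Lower bounds

*Proof of Proposition 5.1.* Take $f(x)=-x^2/2-M(|x|-R)_+^3$. Comparing with $e^{-x^2/2}$ shows that, for a large enough $R$, we have $\Delta_*\le D$ for all $M>0$. Fix this $R$.

By Stein's lemma, a fixed point $N(\mu,\sigma^2)$ of exact LSVI satisfies $\mathbb Ef'(X)=0$ and $-\mathbb Ef''(X)=\sigma^{-2}$; see [1, Theorem 4.1]. Since $f'$ is odd and strictly decreasing, $\mu=0$. With $Y$ standard normal, the second equation becomes
$$\sigma^2+6M\sigma^2\,\mathbb E(\sigma|Y|-R)_+=1.$$
The left-hand side is increasing in $\sigma$, and the unique solution tends to $0$ as $M\to\infty$. The density $\bar\pi$ is bounded uniformly in $M$, so the total variation distance tends to $1$. ∎

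*Proof of Theorem 5.2.* Here $\mathbb E$ and $\|\cdot\|_k$ refer to $x\sim\gamma$. Write $\operatorname{cl}(t)=\max(-1,\min(1,t))$.

By (7), the unit vectors of $\mathcal S\subset L^2(\gamma)$ have uniformly exponential tails. We can therefore choose $L=C_2\log(1/\varepsilon)\ge2$, with $C_2$ universal, so that every unit vector $p$ satisfies

$$\mathbb E(|p|/L-1)_+\le\varepsilon,\qquad\mathbb E\operatorname{cl}(p/L)^2\ge\frac3{4L^2}.\tag{10}$$

Set $\alpha=8\varepsilon L^2$, which is at most $1/2$ if $\varepsilon_0$ is small. Set $a=\min(\varepsilon/4,D/2,10^{-3})$.

*The random target.* Draw $p$ uniformly from the unit sphere of $\mathcal S$, and let $b=\operatorname{cl}(p/L)$. Partition $\mathbb R^d$ into congruent cubes. Given $p$, attach independent signs to the cubes, the sign of the cube with centre $x$ having mean $\alpha b(x)$. Let $\xi$ be the resulting function and put $\pi=\gamma(1+a\xi)$. Then $\Delta(\gamma)\le a/(1-a)\le D$.

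For $q\in\mathcal Q$, let $g_q=(q/\gamma-1)/a$. Since $\xi=\pm1$,

$$\|q-\pi\|/a=1-\mathbb E[\xi\operatorname{cl}(g_q)]+\mathbb E(|g_q|-1)_+.\tag{11}$$

Let $\mathcal K=\{q\in\mathcal Q:\|q-\gamma\|\le2a\}$. The proof of Theorem 4.1 shows that $\|\log(q/\gamma)\|_2\le1/20$ on $\mathcal K$. By (9), the set $\{\operatorname{cl}(g_q):q\in\mathcal K\}$ is then totally bounded in $L^1(\gamma)$.

Fix a function $u$ with $|u|\le1$, and let the cubes shrink. The conditional mean of $\mathbb E[(\xi-\alpha b)u]$ given $p$ tends to zero by continuity of $b$. Its conditional variance is at most the largest Gaussian mass of a cube. Hence $\mathbb E[(\xi-\alpha b)u]\to0$ in probability. This functional is $2$-Lipschitz in $u\in L^1(\gamma)$, so for small enough cubes, with probability at least $0.9$,

$$\sup_{q\in\mathcal K}\big|\mathbb E[(\xi-\alpha b)\operatorname{cl}(g_q)]\big|\le\varepsilon/2.\tag{12}$$

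*A good output is correlated with $p$.* Let $q'=\gamma e^{ap/L}$. By (8), $\|g_{q'}-p/L\|_1\le a$, and so $q'\in\mathcal K$. On the event (12), equations (10) and (11) give
$$\|q'-\pi\|/a\le1-\alpha\,\mathbb Eb^2+\varepsilon+2a+\varepsilon/2\le1-4\varepsilon.$$
If the algorithm also succeeds, then $\|\hat q-\pi\|/a\le1-3\varepsilon$, and in particular $\hat q\in\mathcal K$. Put $u=\operatorname{cl}(g_{\hat q})$. By (11) and (12), $\alpha\,\mathbb E[bu]\ge5\varepsilon/2$. Since $\|b-p/L\|_1\le\varepsilon$, we get $\alpha\,\mathbb E[pu]/L\ge2\varepsilon$. Thus the event
$$\mathcal E=\{\mathbb E[pu]\ge1/(4L)\}$$
has probability at least $0.8$.

*Change of measure.* Consider a second experiment in which the signs are fair and independent of $p$. Then $u$ is independent of $p$, and $\|u\|_2\le1$. A spherical cap at height $t$ in $\mathbb R^m$ has measure at most $e^{-mt^2/2}$ [20, Lemma 2.2]. The probability $p_0$ of $\mathcal E$ in this experiment therefore satisfies
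$$p_0\le\min\{1/2,\ e^{-m/(32L^2)}\}.$$
Each evaluation reveals at most one new sign, whose conditional law is at KL divergence at most $\alpha^2$ from a fair sign. The chain rule and the data processing inequality give
$$n\alpha^2\ge0.8\log(1/p_0)-0.51\ge0.05\log(1/p_0)\ge\frac m{640L^2}.$$
Substituting $\alpha=8\varepsilon L^2$ finishes the proof. ∎

*Proof of Proposition 5.3.* Let $\mathbf 2=(2,\dots,2)$ and $a=D/3$, and take $0<b<a/(3^dA)$. For $z\in\{0,1\}^d$, define
$$\pi_z=\mathbf 1_{\{\mathbf 2\}}+a\,\mathbf 1_{\{z\}}+b.$$
The function $\mathbf 1_{\{\mathbf 2\}}+a\mathbf 1_{\{z\}}$ is a limit of members of $\mathcal Q$. To see this, let the $j$th factor tend to zero outside $\{(2,2),(z_j,z_{j+1})\}$, and put the weight $a$ on the first factor. Hence $\inf_q\|q-\pi_z\|\le3^db$. Likewise, some $q_0\in\mathcal Q$ lies within $a$ of $\mathbf 1_{\{\mathbf 2\}}$, and it has $\Delta(q_0)\le D$ for every $z$.

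A successful output lies at distance less than $a$ from $\pi_z$. Distinct targets are at distance $2a$, so the output determines $z$. An evaluation at a point $x$ reveals only whether $x=z$. For uniformly random $z$, an algorithm with $n$ evaluations therefore succeeds with probability at most $(n+1)2^{-d}$. ∎
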